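# Sensitivity Analysis of Ergodic Diffusions with Measurable Coefficients: Convergence in Variation of the Discrete Time Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo estimate of the sensitivity of an ergodic cost is computed from a discretized model. It is useful only if the parametric derivative of that model's invariant measure is close to the derivative for the diffusion. Kushner and Yang obtained setwise convergence of these derivatives for continuous coefficients and a parameter in the drift. We prove convergence in total variation, with any polynomial weight, for coefficients which are only Borel measurable in the state. We assume a bounded and uniformly elliptic diffusion matrix, a drift of linear growth, weak uniqueness, a Liapunov condition, and dominated differentiability in the parameter. The parameter may also enter the diffusion matrix, provided that the matrix has vanishing mean oscillation at the nominal parameter value. We also bound the error of the likelihood ratio estimator computed from one path, and show that no rate of convergence in the time step holds under these assumptions.

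**Key words:** sensitivity analysis, invariant measures, Euler approximation, measurable coefficients, total variation, likelihood ratio method.

**AMS #:** 60H35, 65C05, 65C30, 93E20

## 1. Introduction

Consider the system

$$dx=b(x,\alpha)dt+\sigma(x,\alpha)dw,\qquad x\in R^r,\quad a=\sigma\sigma', \tag{1.1}$$

with a real parameter $\alpha$ and invariant measure $\mu(\alpha)$. To optimize a cost $\langle\mu(\alpha),f\rangle=\int f\,d\mu(\alpha)$, one needs the derivative $\mu_\alpha(\alpha_0)$ at given points $\alpha_0$. What can be simulated is the chain

$$X_{n+1}=X_n+\Delta b(X_n,\alpha)+\sigma(X_n,\alpha)[w(n\Delta+\Delta)-w(n\Delta)], \tag{1.2}$$

with invariant measure $\mu^\Delta(\alpha)$. The main theorem of Kushner and Yang [1, Theorem 7.3] states that $\mu^\Delta_\alpha(\alpha_0)\to\mu_\alpha(\alpha_0)$ setwise. There $b$ and $\sigma$ are continuous, $\sigma$ is free of $\alpha$, and $b_\alpha$ is bounded. Systems with relay controls, with switched noise intensities, or with a parameter in the noise are thus excluded.

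Later work has mostly obtained finer conclusions from more regularity. Plecháč, Stoltz and Wang [2] give orders of convergence for likelihood ratio estimators, for smooth coefficients and costs on a torus and a perturbation of the drift. The tangent process method of [3] differentiates the drift in $x$. References [4] and [5] treat a fixed chain, the latter allowing a measurable drift. Bogachev, Shaposhnikov and Veretennikov [6] differentiate $\mu(\alpha)$ itself, under Sobolev regularity of $a$ in $x$.

For the laws of (1.2) on a finite interval, convergence in variation is known, with rates, for Hölder continuous $a$ [7] and for additive noise with measurable drift [8]. The closest result for measurable $a$ is due to Zhang [9]. Under weak uniqueness he proves weak convergence of the paths and setwise convergence of the time integrated laws. He does not consider invariant measures or derivatives.

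Write $\omega_m(x)=(1+|x|)^m$, $\|\nu\|_m=\int\omega_m\,d|\nu|$ and $\|\nu\|=\|\nu\|_0$. Our main result, Theorem 6.2, is that $\mu_\alpha(\alpha_0)$ exists and

$$\lim_{\Delta\to0}\|\mu^\Delta_\alpha(\alpha_0)-\mu_\alpha(\alpha_0)\|_m=0\qquad\text{for every }m. \tag{1.3}$$

It requires uniform ellipticity and growth bounds, weak uniqueness, a Liapunov condition, and differentiability in $\alpha$; see (A2.1)–(A2.3) and (A5.1). It holds in each of two cases:

(i) Only the drift depends on $\alpha$. Both $a$ and $b$ are merely Borel in $x$.

(ii) Both coefficients depend on $\alpha$, and $a(\cdot,\alpha_0)$ has vanishing mean oscillation. The drift and the perturbation of $a$ are merely Borel in $x$.

The hypotheses of [1] imply those of case (i). In case (ii) the path measures for different $\alpha$ can be mutually singular, so Girsanov's theorem is not available. To our knowledge, even the convergence in variation of the laws of (1.2) at a fixed time is new for measurable $a$.

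Section 2 gives the stability estimates. Section 3 shows that the transition functions converge in variation. It uses the device of freezing $a$ on short intervals, familiar from [10] and [11], with Krylov's estimate taking the place of a modulus of continuity. Section 4 deduces ergodic bounds which are uniform in $\Delta$, by the argument of Hairer and Mattingly [12]. As in [2], the sensitivity is then studied through a discrete Poisson equation. Section 5 bounds the derivatives of its solution uniformly in $\Delta$, adapting for case (ii) the commutator method of Chiarenza, Frasca and Longo [13]. The main theorem and its consequences for simulation are in Section 6. Section 7 has examples and shows that no rate can be attached to (1.3).

## 2. Stability of the Diffusion and of the Approximation

The parameter ranges over a compact interval $A_0$ with $\alpha_0$ in its interior. Fix $\varepsilon_0\in(0,1)$, and let $\mathcal S$ be the set of symmetric matrices $B$ with $\varepsilon_0I\le B\le I/\varepsilon_0$. A dot between matrices denotes the trace of their product.

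**A2.1.** *For each $\alpha\in A_0$, $b(\cdot,\alpha)$ and the square matrix $\sigma(\cdot,\alpha)$ are Borel, $a(x,\alpha)\in\mathcal S$, and $|b(x,\alpha)|\le K\omega_1(x)$, where $K\ge1$.*

**A2.2.** *For each $\alpha\in A_0$ and each initial state, (1.1) has a weak solution which is unique in law.*

**A2.3.** *There are a $C^2$ function $V\ge0$ with $-MI\le V_{xx}\le MI$, and $c_0,R_0>0$, such that*

$$V_x'b+\tfrac M2\operatorname{tr}a\le-c_0(1+|V_x|^2+|b|^2),\qquad |x|\ge R_0,\ \alpha\in A_0 .$$

**Remark on (A2.2).** This condition is also assumed in [1]. Under (A2.1) it is automatic if $r\le2$ or if $a$ is continuous [10, Chapters 6, 7 and 10]. It can fail for $r\ge3$ [14], and then (1.1) does not specify a single process. It implies the Markov property.

**Remark on (A2.3).** Conditions (A2.3) and (A6.1) of [1] imply it. They say that $V_{xx}$ is bounded, that $-V_x'b\to\infty$, and that $-V_x'b$ dominates a multiple of $|V_x|^2+|b|^2$ for large $|x|$. Our condition also allows bounded drifts. It forces $|V_x|\ge2c_0$ for $|x|\ge R_0$, so following a curve of steepest descent gives

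$$2c_0(|x|-R_0)\le V(x)\le C\omega_2(x). \tag{2.1}$$

Put $[t]=\Delta\lfloor t/\Delta\rfloor$, and interpolate (1.2) by

$$dx^\Delta=b(x^\Delta([t]),\alpha)dt+\sigma(x^\Delta([t]),\alpha)dw.$$

The value $\Delta=0$ stands for (1.1), with $[t]=t$. A *grid time* is a $t$ with $[t]=t$. For grid times, $P^\Delta(x,t,\cdot)$ and $P^\Delta(t)$ denote the transition function and operator. The superscript $0$ is omitted. Constants $C$ may change from line to line, but never depend on $\Delta$.

**Theorem 2.1.** *Assume (A2.1)–(A2.3). There are $\rho,\lambda_0>0$, $L<\infty$ and $\Delta_0\in(0,1]$ such that, with $W=e^{\rho V}$, for all $\alpha\in A_0$, $0\le\Delta\le\Delta_0$, $m\ge1$ and grid times $t$,*

$$P^\Delta(t)W\le e^{-\lambda_0t}W+L,\qquad P^\Delta(t)\omega_m\le C_m\omega_{2m}. \tag{2.2}$$

**Proof.** Let $\Delta>0$, and write $X_1=x+\Delta b+\zeta$ and $v=V_x+M\Delta b$. By Taylor's formula,

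$$V(X_1)-V(x)\le\Delta V_x'b+\tfrac M2\Delta^2|b|^2+v'\zeta+\tfrac M2|\zeta|^2 .$$

For $\rho M\le\varepsilon_0/2$,

$$Ee^{\rho v'\zeta+\rho M|\zeta|^2/2}=\det(I-\rho M\Delta a)^{-1/2}\exp\big[\tfrac12\rho^2\Delta\,v'(a^{-1}-\rho M\Delta I)^{-1}v\big].$$

Hence

$$\log\frac{EW(X_1)}{W(x)}\le\rho\Delta\Big[V_x'b+\tfrac M2\operatorname{tr}a+C(\rho+\Delta)(1+|V_x|^2+|b|^2)\Big].$$

For small $\rho$ and $\Delta_0$, the bracket is at most $-c_0/2$ when $|x|\ge R_0$, and it is bounded otherwise. So $EW(X_1)\le e^{-\lambda_0\Delta}W(x)+C\Delta$, and iteration gives the first bound. For $\Delta=0$, the generator $\mathcal L$ satisfies $\mathcal LW\le\rho W[\cdots]$ with the same bracket, and Itô's formula applies.

The second bound follows from the first, from (2.1), and from Jensen's inequality for the function $(m+\log y)^m$, which is concave on $y\ge1$. Q.E.D.

## 3. Convergence of the Transition Functions in Variation

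In this section $\alpha$ is fixed and omitted, and stability is not used. By (A2.1) and the Burkholder and Gronwall inequalities, for $0\le\Delta\le1$ and $s,t\le T$,

$$E_x\sup_{t\le T}|x^\Delta(t)|^m\le C\omega_m(x),\qquad E_x|x^\Delta(t)-x^\Delta(s)|^4\le C\omega_4(x)|t-s|^2. \tag{3.1}$$

Call a process $dy=\beta(t)dt+\varsigma(t)dw$ *admissible* if $\beta$ and $\varsigma$ are progressively measurable and $\varsigma\varsigma'\in\mathcal S$. Krylov's estimate ([15]; see also [16, Lemma 3.1]) gives, for admissible $y$ and Borel $g\ge0$,

$$E\int_0^Tg(t,y(t))dt\le C\Big(1+E\int_0^T|\beta|dt\Big)\|g\|_{L^{r+1}([0,T]\times R^r)}, \tag{3.2}$$

with $C$ depending only on $r,\varepsilon_0,T$. Let $N(x,B)$ be the Gaussian law, and $\gamma_B$ the density of $N(0,B)$.

The next two lemmas are essentially due to Zhang [9]. We include proofs of the forms needed here.

**Lemma 3.1.** *Assume (A2.1). For $0<\Delta\le1$ and Borel $g\ge0$,*

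$$\Delta\sum_{1\le n\le T/\Delta}Eg(X_n)\le C(1+E|X_0|)\|g\|_{L^{r+1}}.$$

**Proof.** On $[n\Delta,n\Delta+\Delta)$ let $y$ have diffusion coefficient $\sigma(X_n)$. Give it the drift $2b(X_n)$ on the first half of the interval and zero drift on the second half. With $y(0)=X_0$, it is admissible and $y(n\Delta)=X_n$.

For $\Delta/2\le s\le3\Delta/4$, the conditional law of $X_{n+1}-y(n\Delta+s)$ given the past is $N(0,(\Delta-s)a(X_n))$. Its density is at most $C\gamma_{\Delta I/\varepsilon_0}$. Thus

$$Eg(X_{n+1})\le CE(\gamma_{\Delta I/\varepsilon_0}*g)(y(n\Delta+s)).$$

Average over $s$, sum over $n$, and use (3.1) and (3.2). Q.E.D.

Define $a^\eta=\gamma_{\eta I}*a$, $b^\eta=\gamma_{\eta I}*b$ and $e_\eta=|a-a^\eta|^2+|b-b^\eta|$, for $0<\eta\le1$. Then $a^\eta$ is Lipschitz and $\mathcal S$-valued, $e_\eta\le C\omega_1$, and $e_\eta\to0$ a.e. as $\eta\to0$.

**Lemma 3.2.** *Assume (A2.1) and (A2.2). Let $0\le\Delta_n\to0$ and $x_n\to x$, and let $y_n$ be $x^{\Delta_n}(\cdot)$ started at $x_n$. Then $y_n$ converges weakly to the solution of (1.1) started at $x$, and*

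$$\lim_{\eta\to0}\limsup_nE\int_0^Te_\eta(y_n([s]))ds=0. \tag{3.3}$$

**Proof.** By (3.1), and Lemma 3.1 or (3.2), the expectation in (3.3) is at most

$$C\Delta_n+C\|e_\eta I_{\{|x|\le R\}}\|_{L^{r+1}}+C/R$$

for each $R$. This proves (3.3).

By (3.1) the sequence is tight. Any weak limit $y$ inherits (3.1) and the bound $E\int_0^Tg(y)ds\le C\|g\|_{L^{r+1}}$, first for continuous $g$ of compact support and then for Borel $g\ge0$. So $E\int_0^Te_\eta(y)ds\to0$ also.

For $\phi\in C_c^\infty$, consider the martingale which Itô's formula gives for $\phi(y_n)$. Replace $a,b$ in it by $a^\eta,b^\eta$, let $n\to\infty$, and then let $\eta\to0$. The errors vanish by the two limits just proved. Hence $y$ solves the martingale problem for (1.1), and (A2.2) identifies it. Q.E.D.

The next lemma is the step from weak convergence to convergence in variation. Write $t_\delta=\delta\lfloor t/\delta\rfloor$.

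**Lemma 3.3.** *Let $y$ be admissible, let $p(t)$ be the law of $y(t)$, and let $T/\delta$ be an integer. Let $A(t_\delta)$ be $\mathcal S$-valued and measurable with respect to the past at time $t_\delta$. Set*

$$\hat p(t)=E\,N\big(y(t_\delta),(t-t_\delta)A(t_\delta)\big).$$

*Then, with $C$ depending only on $r$ and $\varepsilon_0$,*

$$\int_0^T\|p(t)-\hat p(t)\|dt\le C\Big(T\,E\int_0^T|\varsigma\varsigma'-A(t_\delta)|^2dt\Big)^{1/2}+C\delta^{1/2}E\int_0^T|\beta|dt. \tag{3.4}$$

**Proof.** First let $T=\delta=1$ and $y(0)=0$, with $A$ nonrandom. The left side is at most 2, so we may suppose $E\int_0^1|\beta|dt\le1$. For $g\in C_c^\infty((0,1)\times R^r)$ with $|g|\le1$, put

$$U(t,\cdot)=\int_t^1\gamma_{(s-t)A}*g(s,\cdot)\,ds.$$

Then $U_t+\frac12A\cdot D^2U=-g$ and $|DU|\le C$. By Itô's formula,

$$\int_0^1\langle p(t)-\hat p(t),g(t,\cdot)\rangle dt=E\int_0^1\big[\beta'DU+\tfrac12(\varsigma\varsigma'-A)\cdot D^2U\big](t,y(t))dt. \tag{3.5}$$

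The heat potential satisfies $\|D^2U\|_{L^q}\le C_q\|g\|_{L^q}$ for $1<q<\infty$ [10, Appendix]. Given a unit cube $Q$, apply this to the part of $g$ within distance 1 of $Q$. For the rest use $|D^2\gamma_{sA}(z)|\le Ce^{-|z|}$, which holds for $|z|\ge1$ and $s\le1$. We get $\|D^2U\|_{L^q([0,1]\times Q)}\le C_q$ for all $Q$.

With $q=4(r+1)$, it follows that $|D^2U|^4/\omega_1$ is bounded in $L^{r+1}$. So (3.2) yields

$$E\int_0^1|D^2U|^2dt\le\Big(E\int_0^1\frac{|D^2U|^4}{\omega_1}dt\Big)^{1/2}\Big(E\int_0^1\omega_1(y)dt\Big)^{1/2}\le C.$$

Apply Schwarz's inequality in (3.5) and take the supremum over $g$. This proves (3.4) in the special case.

Translation and Brownian scaling give (3.4) for $T=\delta$ and any nonrandom $y(0)$ and $A$. Apply this on each interval $[k\delta,k\delta+\delta]$ under the regular conditional law given the past at $k\delta$. Taking expectations, summing over $k$, and using Schwarz's inequality gives the general case. Q.E.D.

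**Theorem 3.1.** *Assume (A2.1) and (A2.2). Let $0\le\Delta_n\to0$, $x_n\to x$, and $t_n\to t>0$, where $t_n$ is a grid time for $\Delta_n$. Then*

$$\|P^{\Delta_n}(x_n,t_n,\cdot)-P(x,t,\cdot)\|\to0 .$$

**Proof.** Let $p_n(s)$ and $p(s)$ be the laws of $y_n(s)$ and $x(s)$. By (3.2), $p$ has a density in $L^1([0,T]\times R^r)$ for each $T$.

*Step 1: $\int_0^T\|p_n-p\|ds\to0$.* Use Lemma 3.3 for $y_n$ with $A(s_\delta)=a^\eta(y_n(s_\delta))$. By (3.1),

$$E\int_0^T|a(y_n([s]))-A(s_\delta)|^2ds\le2E\int_0^Te_\eta(y_n([s]))ds+C_\eta(\delta+\Delta_n).$$

The same holds for $x(\cdot)$. For $s>s_\delta$, the map $z\mapsto N(z,(s-s_\delta)a^\eta(z))$ is bounded and continuous in variation. Hence Lemma 3.2 and the Skorokhod representation give $\|\hat p_n(s)-\hat p(s)\|\to0$. Now let $n\to\infty$, $\delta\to0$ and $\eta\to0$ in that order, and use (3.3).

*Step 2: passage to the grid.* Put $\bar p_n(s)=p_n([s]+\Delta_n)$. We claim that

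$$\int_0^T\|\bar p_n-p\|ds\to0. \tag{3.6}$$

Only $\Delta_n>0$ needs attention. For $\theta\in[1-\eta,1]$ and $\eta\le1/2$,

$$\|N(\theta\Delta b,\theta\Delta a)-N(\Delta b,\Delta a)\|\le C\eta(1+|b|).$$

So $\|\bar p_n(s)-p_n(s)\|\le C\eta$ when $s$ lies in the last fraction $\eta$ of its grid interval. Let $p^{(n)}$ be the average of $p$ over grid intervals, so that $p^{(n)}\to p$ in $L^1$. Since $\bar p_n-p^{(n)}$ is constant on each grid interval, its integral can be computed on these last fractions. This gives

$$\int_0^T\|\bar p_n-p^{(n)}\|ds\le C\eta+\frac1\eta\int_0^{T+1}\big(\|p_n-p\|+\|p-p^{(n)}\|\big)ds,$$

and (3.6) follows.

*Step 3: a fixed time.* Markov operators contract the variation norm. So for grid times $\tau\le2\eta$ and large $n$,

$$\|p_n(t_n+\tau)-p_n(t_n)\|\le\frac2t\int_0^{t/2}\|\bar p_n(s+\tau)-\bar p_n(s)\|ds\le\psi(\eta)+o(1),$$

uniformly in $\tau$, by (3.6). Here

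$$\psi(\eta)=\frac2t\sup_{\tau\le2\eta}\int_0^{t/2}\|p(s+\tau)-p(s)\|ds,$$

which tends to zero with $\eta$ by the continuity of translation in $L^1$.

Thus $p_n(t_n)$ is within $\psi(\eta)+o(1)$ of $\eta^{-1}\int_0^\eta\bar p_n(t_n+s)ds$. Likewise $p(t)$ is within $\psi(\eta)$ of $\eta^{-1}\int_0^\eta p(t+s)ds$. By (3.6), the first average converges in variation to the second. Let $\eta\to0$. Q.E.D.

Taking $\Delta_n=0$ shows that $P(x,t,\cdot)$ is continuous in $x$ in variation. Consequently the convergence in the theorem is uniform on compact $x$-sets.

## 4. Ergodic Properties

**Theorem 4.1.** *Assume (A2.1)–(A2.3). For $\alpha\in A_0$ and $0\le\Delta\le\Delta_0$ there is a unique invariant probability measure $\mu^\Delta(\alpha)$, and $\langle\mu^\Delta(\alpha),W\rangle\le2L$. There are $C$ and $\lambda>0$, which may depend on $\alpha$, such that for $|f|\le W$ and grid times $t$,*

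$$|P^\Delta(t)f-\langle\mu^\Delta(\alpha),f\rangle|\le Ce^{-\lambda t}W. \tag{4.1}$$

**Proof.** Let $\mathcal K$ be the compact set $\{W\le8L\}$. We first find $\theta\in(0,1)$ such that

$$\|P^\Delta(x,t,\cdot)-P^\Delta(y,t,\cdot)\|\le2-2\theta \tag{4.2}$$

for $x,y\in\mathcal K$, $\Delta\le\Delta_0$ and grid times $t\ge2$. The left side is nonincreasing in $t$.

By Theorem 3.1 there is $\eta>0$ such that the laws $P(z,1,\cdot)$, $|z|<\eta$, are within distance 1 of each other. For $x\in\mathcal K$ use the standard barrier $h(t,z)=\eta^2-|z-(1-t)x|^2$. Where $h>0$ and $t\le1$,

$$(\partial_t+\mathcal L)h^3\ge h(12\varepsilon_0\eta^2-Ch)\ge-C_1h^3,$$

with $C_1$ independent of $x\in\mathcal K$. So $e^{C_1t}h_+^3(t,x(t))$ is a submartingale, and $P_x\{|x(1)|<\eta\}\ge e^{-C_1}$. It follows that $\|P(x,2,\cdot)-P(y,2,\cdot)\|\le2-e^{-C_1}$ on $\mathcal K$.

Theorem 3.1 now gives (4.2) for $\Delta$ below some $\Delta_1>0$. For $\Delta\in[\Delta_1,\Delta_0]$, the one step laws from $\mathcal K$ are Gaussian, with bounded means and with covariances in a compact set of nonsingular matrices. So (4.2) holds for these $\Delta$ too.

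The rest follows [12]. Let $Q=P^\Delta(t_*)$, where $t_*$ is the first grid time not less than $2+\lambda_0^{-1}\log4$. Then $QW\le W/4+L$. Put

$$\kappa_0=\theta/(4L),\qquad S=W(x)+W(y),\qquad d(x,y)=(1+\kappa_0S)I_{\{x\ne y\}}.$$

If $|f(x)-f(y)|\le d(x,y)$ for all $x,y$, a maximal coupling gives

$$|Qf(x)-Qf(y)|\le\tfrac12\|Q(x,\cdot)-Q(y,\cdot)\|+\kappa_0(S/4+2L).$$

For $x\ne y$ the right side is at most $(1-\theta/2)d(x,y)$ if $S\le8L$, and at most $\frac{1+\theta}{1+2\theta}d(x,y)$ otherwise. Hence there is $\varrho<1$ such that, for $|f|\le W$,

$$|Q^nf(x)-Q^nf(y)|\le C\varrho^n(W(x)+W(y)).$$

Integrating in $y$ against $Q^k(x,\cdot)$ shows that $Q^n(x,\cdot)$ converges geometrically in the $W$-weighted variation norm. The limit does not depend on $x$ and gives $W$ mean at most $4L/3$. It is the only invariant law of $Q$. Since $Q$ commutes with $P^\Delta(t)$, it is invariant for the process. The intermediate times in (4.1) are covered by (2.2). Q.E.D.

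**Corollary.** *Assume (A2.1)–(A2.3). For each $\alpha\in A_0$ and each $m$,*

$$\|\mu^\Delta(\alpha)-\mu(\alpha)\|_m\to0\quad\text{as }\Delta\to0. \tag{4.3}$$

*Uniformly in $\alpha\in A_0$ and $0<\Delta\le\Delta_0$, for Borel $g\ge0$,*

$$\|\mu^\Delta(\alpha)\|_m\le C_m,\qquad\langle\mu^\Delta(\alpha),g\rangle\le C\|g\|_{L^{r+1}}. \tag{4.4}$$

*For $\alpha=\alpha_0$, $m,k\ge1$, $|f|\le\omega_m$ and grid times $t$,*

$$|P^\Delta(t)f-\langle\mu^\Delta(\alpha_0),f\rangle|\le C_{m,k}(1+t)^{-k}\omega_{2m+2k}. \tag{4.5}$$

**Proof.** The first part of (4.4) follows from (2.1). The second is Lemma 3.1 for the stationary chain.

By (4.1) and Theorem 3.1, $\limsup_{\Delta\to0}\|\mu^\Delta(\alpha)-\mu(\alpha)\|\le Ce^{-\lambda t}$ for every $t>0$. Together with $\|\nu\|_m^2\le\|\nu\|\,\|\nu\|_{2m}$, this gives (4.3).

For (4.5), use (4.1) where $\rho V(x)\le\lambda t/2$. Elsewhere $1+t\le C\omega_2(x)$, and (2.2) suffices. Q.E.D.

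## 5. The Discrete Poisson Equation

Write $\alpha=\alpha_0+\delta\alpha$ and $\delta b=b(\cdot,\alpha)-b(\cdot,\alpha_0)$, and define $\delta a$ in the same way. From now on, $a,b,a_\alpha,b_\alpha$ without a parameter argument are evaluated at $\alpha_0$.

**A5.1.** *For each $x$, $b(x,\cdot)$ and $a(x,\cdot)$ are differentiable at $\alpha_0$. Also $|\delta b|\le K\omega_1|\delta\alpha|$ and $|\delta a|\le K|\delta\alpha|$ for $\alpha\in A_0$.*

**A5.2.** *Either* (i) *$a(x,\alpha)$ does not depend on $\alpha$, or* (ii) *$a(\cdot,\alpha_0)$ has vanishing mean oscillation.*

**Remark on (A5.2).** Condition (ii) means that the mean oscillation over balls of radius at most $\ell$ tends to zero with $\ell$, uniformly in the center. Uniformly continuous functions have this property, as do some discontinuous ones. By [17] it implies that for each $\eta>0$ there is a bounded Lipschitz $\tilde a$ with $\|a-\tilde a\|_{BMO}\le\eta$.

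Let $0<\Delta\le\Delta_0$ and $|f|\le\omega_m$. The symbol $\Pi$ denotes a function $C\omega_N$, where $C$ and $N$ may change from line to line but do not depend on $\Delta$, $\alpha$ or $f$. Let $P(\alpha)$ be the one step operator of (1.2), $P=P(\alpha_0)$, and $\bar f=\langle\mu^\Delta(\alpha_0),f\rangle$. By (4.5), the function $u=\Delta\sum_{n\ge0}(P^nf-\bar f)$ satisfies

$$(I-P)u=\Delta(f-\bar f),\qquad|u|\le\Pi. \tag{5.1}$$

Put $u_B=\gamma_B*u$. Then $\partial_Bu_B=\frac12D^2u_B$ and

$$P(\alpha)u(x)=u_{\Delta a(x,\alpha)}(x+\Delta b(x,\alpha)).$$

**Gaussian bounds.** Let $\tilde{\mathcal S}$ be the set of symmetric $B$ with $\varepsilon_0I/2\le B\le I/\varepsilon_0$, and let $\kappa=4/\varepsilon_0$. For $B\in\tilde{\mathcal S}$ and $|z|\le\sqrt t$,

$$|D^j\gamma_{tB}(y+z)|\le C_jt^{-j/2}\gamma_{\kappa tI}(y). \tag{5.2}$$

Therefore

$$|D^ju_{tB}(x+z)|\le t^{-j/2}\Pi(x),\qquad B\in\tilde{\mathcal S},\ t\le3,\ |z|\le K\omega_1(x). \tag{5.3}$$

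Define

$$H=|D^2u_{\Delta\varepsilon_0I/2}|,\qquad\mathcal MH=\sup_{0<t\le1}\gamma_{\kappa tI}*H.$$

If $B\in\mathcal S$ and $t\ge\Delta$, then $tB-\Delta\varepsilon_0I/2\in t\tilde{\mathcal S}$. So (5.2) also gives

$$|D^ju_{tB}(x+z)|\le Ct^{1-j/2}\mathcal MH(x),\qquad j\ge2,\ B\in\mathcal S,\ \Delta\le t\le1,\ |z|\le\sqrt t. \tag{5.4}$$

Finally, let $H^*(x)$ be the supremum of $\Delta^{j/2-1}|D^ju_{\Delta B}(x+\Delta\beta)|$ over $j=2,3,4$, $B\in\mathcal S$ and $|\beta|\le K\omega_1(x)$. Then

$$H^*\le\Pi/\Delta,\qquad H^*\le C\mathcal MH+\Pi. \tag{5.5}$$

The first bound is (5.3). The second follows from (5.4) where $\sqrt\Delta K\omega_1\le1$, and from the first bound elsewhere.

**Singular integrals.** We use the following facts. Suppose that $k\in L^1\cap C^1$, $|\hat k|\le C_0$, and $|D^ik(y)|\le C_0|y|^{-r-i}$ for $i=0,1$. For bounded $\phi$ put $[k,\phi]g=k*(\phi g)-\phi(k*g)$. Then for $1<p<\infty$,

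$$\|k*g\|_{L^p}\le C\|g\|_{L^p},\qquad\|[k,\phi]g\|_{L^p}\le C\|\phi\|_{BMO}\|g\|_{L^p}, \tag{5.6}$$

where $C$ depends only on $C_0,r,p$. These are the Calderón–Zygmund theorem [18, Chapter II] and the Coifman–Rochberg–Weiss theorem ([19]; see [20, Section 3.5]).

**Lemma 5.1.** *Assume (A2.1)–(A2.3) and (A5.2)(ii). Then $\langle\mu^\Delta(\alpha),(H^*)^2\rangle\le C$, uniformly in $\Delta$, $\alpha$ and $f$.*

**Proof.** Let $p=4(r+1)^2$ and $|||g|||=\|g/\omega_N\|_{L^p}$. Take $N$ so large that every $\Pi$ below has finite norm. This is possible because their degrees do not depend on $N$, or on the numbers $\eta,\ell\in(0,1]$ chosen later.

We have $\omega_N(y)\le\omega_N(x)\omega_N(x-y)$, and $\omega_N\gamma_{\kappa tI}\le C\gamma_{2\kappa tI}$ for $t\le1$. So the Hardy–Littlewood maximal theorem gives $|||\mathcal MH|||\le C|||H|||$. This is finite, since $H\le\Pi/\Delta$. By (5.5), (4.4) and Hölder's inequality, it suffices to show that $|||H|||\le C$.

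*The drift.* Put

$$F(y)=f(y)-\bar f+\big[u_{\Delta a(y)}(y+\Delta b(y))-u_{\Delta a(y)}(y)\big]/\Delta.$$

We claim that

$$|F|\le C\eta\,\mathcal MH+\Pi/\eta. \tag{5.7}$$

Let $s=\eta/(K\omega_1(y))$, $B=a(y)$, and $z=\theta\Delta b(y)$ with $0\le\theta\le1$. If $\Delta>s^2$, then $|Du_{\Delta B}(y+z)|\le\Pi/s$ by (5.3). If $\Delta\le s^2$, then $|z|\le\sqrt\Delta$, and (5.3) and (5.4) give

$$|Du_{\Delta B}(y+z)|\le|Du_{s^2B}(y+z)|+C\int_\Delta^{s^2}|D^3u_{tB}(y+z)|dt\le\Pi/s+Cs\,\mathcal MH(y).$$

Multiplying by $|b(y)|\le\eta/s$ proves (5.7).

*A representation of the Hessian.* For constant $A\in\mathcal S$, (5.1) can be written as

$$\frac{u-u_{\Delta A}}\Delta=F+(a-A)\cdot g_A,\qquad g_A(y)=\frac12\int_0^1\big(D^2u_{\Delta[A+\theta(a(y)-A)]}\big)(y)\,d\theta.$$

By (5.4), $|g_A|+|\partial_Ag_A|\le C\mathcal MH$.

If $\Delta>\ell^2$, then $H\le\Pi/\ell^2$ and there is nothing to prove. Otherwise let $n=\lceil\ell^2/\Delta\rceil$ and

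$$k_A=\Delta\sum_{j=0}^{n-1}D^2\gamma_{\Delta(jA+\varepsilon_0I/2)}.$$

Convolving the equation with $k_A$, the left side telescopes:

$$D^2u_{\Delta\varepsilon_0I/2}=D^2u_{\Delta(nA+\varepsilon_0I/2)}+k_A*[F+(a-A)\cdot g_A].$$

The first term on the right is at most $\Pi/\ell^2$, by (5.3). At the point $x$ choose $A=a(x)$. This gives

$$H(x)\le\Pi(x)/\ell^2+\sup_{A\in\mathcal S}|\Phi_A(x)|,\qquad\Phi_A=k_A*F+\sum_{i,j}[k_A,a^{ij}]g_A^{ij}. \tag{5.8}$$

*The kernels.* Let $k$ be an entry of $k_A$ or of $\partial_Ak_A$. The $j$th covariance in $k_A$ lies in $t_j\tilde{\mathcal S}$, where $t_j=(j+1)\Delta$. Hence

$$|\hat k(\xi)|\le C\Delta\sum_j|\xi|^2e^{-\varepsilon_0t_j|\xi|^2/8}\le C.$$

By (5.2) and comparison of the sum with an integral, for $i=0,1$ and some $c>0$,

$$|D^ik(y)|\le C\int_0^{3\ell^2}t^{-(r+2+i)/2}e^{-|y|^2/(2\kappa t)}dt\le C|y|^{-r-i}e^{-c|y|^2/\ell^2}.$$

So (5.6) applies uniformly in $A,\Delta,\ell$. Moreover $\int|k(y)||y|\omega_N(y)dy\le C\ell$.

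Since $|\omega_N(y)/\omega_N(x)-1|\le N|x-y|\omega_N(x-y)$, inserting the weight changes the norms of the operators $k*$ and $[k,a^{ij}]$ by at most $C\ell$. Take $\tilde a$ as in the remark on (A5.2), with Lipschitz constant $L_\eta$. The commutator with $\tilde a$ has $L^p$ norm at most $CL_\eta\ell$, and the commutator with $a-\tilde a$ has norm at most $C\eta$. Choose $\ell=\eta/(1+L_\eta)$. Then

$$|||k*g|||\le C|||g|||,\qquad|||[k,a^{ij}]g|||\le C\eta|||g|||.$$

With (5.7), this gives $|||\Phi_A|||+|||\partial_A\Phi_A|||\le C\eta|||H|||+C/\eta$, uniformly in $A$.

*Conclusion.* The set $\mathcal S$ is a convex body of dimension $r(r+1)/2<p$. So Morrey's inequality gives

$$\sup_A|\Phi_A(x)|^p\le C\int_{\mathcal S}\big(|\Phi_A(x)|^p+|\partial_A\Phi_A(x)|^p\big)dA.$$

Integrating in $x$ with the weight and using (5.8), we obtain $|||H|||\le C\eta|||H|||+C_\eta$. Here $C$ does not depend on $\eta$, and neither constant depends on $\Delta$. Take $\eta$ small. Q.E.D.

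Define

$$G(x)=Du_{\Delta a(x)}(x+\Delta b(x)),\qquad G_2(x)=D^2u_{\Delta a(x)}(x+\Delta b(x)).$$

Set $J=0$ in case (i) and $J=H^*$ in case (ii). In both cases $|\delta a|H^*\le K|\delta\alpha|J$.

**Lemma 5.2.** *Assume (A2.1)–(A2.3), (A5.1) and (A5.2). Uniformly in $\Delta$, $\alpha$ and $f$,*

$$\Big|\frac{(P(\alpha)-P)u}\Delta-\delta b'G-\tfrac12\delta a\cdot G_2\Big|\le(\delta\alpha)^2\,\Pi\,(1+J), \tag{5.9}$$

$$\langle\mu^\Delta(\alpha),|G|^2+J^2\rangle\le C. \tag{5.10}$$

**Proof.** Expand $(\beta,B)\mapsto u_{\Delta B}(x+\Delta\beta)$ along the segment from $(b,a)$ to $(b+\delta b,a+\delta a)$. Its second derivatives in $\beta\beta$, $\beta B$ and $BB$ are bounded by constant multiples of $\Delta^2H^*$, $\Delta^{3/2}H^*$ and $\Delta H^*$, respectively. So the left side of (5.9) is at most $CH^*(\Delta|\delta b|^2+|\delta a|^2)$. Since $\Delta H^*\le\Pi$, (5.9) follows.

The bound on $J$ in (5.10) is Lemma 5.1. For $G$, let $\tilde G$ be defined like $G$, but with the coefficients at $\alpha$ and the same $u$. Along the same segment,

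$$|\tilde G-G|\le CH^*(\Delta|\delta b|+\sqrt\Delta|\delta a|)\le\Pi+CJ.$$

Differentiating the Gaussian density and using Schwarz's inequality gives

$$|\tilde G|^2\le C\big[P(\alpha)u^2-(P(\alpha)u)^2\big]/\Delta.$$

By (5.1) and (5.9), $|u-P(\alpha)u|\le\Delta\Pi(1+|G|+J)$. Hence, by invariance,

$$\langle\mu^\Delta(\alpha),|\tilde G|^2\rangle\le\frac C\Delta\big\langle\mu^\Delta(\alpha),(u-P(\alpha)u)(u+P(\alpha)u)\big\rangle\le\langle\mu^\Delta(\alpha),\Pi(1+|G|+J)\rangle .$$

Thus $\Gamma=\langle\mu^\Delta(\alpha),|G|^2\rangle$, which is finite by (5.3), satisfies $\Gamma\le C+C\Gamma^{1/2}$. Q.E.D.

## 6. The $\alpha$-Derivative of the Invariant Measure

We first show that the measures $\mu^\Delta(\alpha)$ are differentiable at $\alpha_0$ uniformly in $\Delta$. Put $Y=b_\alpha'G+\frac12a_\alpha\cdot G_2$ and

$$d^\Delta(\delta\alpha)=[\mu^\Delta(\alpha_0+\delta\alpha)-\mu^\Delta(\alpha_0)]/\delta\alpha.$$

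**Theorem 6.1.** *Assume (A2.1)–(A2.3), (A5.1) and (A5.2). For $0<\Delta\le\Delta_0$ there is a signed measure $\mu^\Delta_\alpha(\alpha_0)$ such that, for every $m$,*

$$\|\mu_\alpha^\Delta(\alpha_0)\|_m\le C_m,\qquad\|d^\Delta(\delta\alpha)-\mu^\Delta_\alpha(\alpha_0)\|_m\le\vartheta_m(\delta\alpha). \tag{6.1}$$

*Here $\vartheta_m$ does not depend on $\Delta$, and $\vartheta_m(\delta\alpha)\to0$ as $\delta\alpha\to0$. For $f$ of polynomial growth,*

$$\langle\mu^\Delta_\alpha(\alpha_0),f\rangle=\langle\mu^\Delta(\alpha_0),Y\rangle. \tag{6.2}$$

**Proof.** Let $|f|\le\omega_m$. By (5.1) and the invariance of $\mu^\Delta(\alpha)$,

$$\langle d^\Delta(\delta\alpha),f\rangle=\frac{\langle\mu^\Delta(\alpha),f-\bar f\rangle}{\delta\alpha}=\Big\langle\mu^\Delta(\alpha),\frac{(P(\alpha)-P)u}{\Delta\,\delta\alpha}\Big\rangle .$$

Lemma 5.2 and (4.4) then give $\|d^\Delta(\delta\alpha)\|_m\le C_m$ for every $m$.

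Let $e=|\delta b/\delta\alpha-b_\alpha|+|\delta a/\delta\alpha-a_\alpha|$. By Lemma 5.2 and Schwarz's inequality,

$$|\langle d^\Delta(\delta\alpha),f\rangle-\langle\mu^\Delta(\alpha),Y\rangle|\le C\langle\mu^\Delta(\alpha),e^2\rangle^{1/2}+C|\delta\alpha|.$$

By (A5.1), $e\le C\omega_1$ and $e\to0$ pointwise. By (4.4), for each $R$,

$$\langle\mu^\Delta(\alpha),e^2\rangle\le C\|e^2I_{\{|x|\le R\}}\|_{L^{r+1}}+C/R.$$

So this term tends to zero with $\delta\alpha$, uniformly in $\Delta$.

Next, $|Y|\le C\omega_1(|G|+J)$. Schwarz's inequality and (5.10), used at both $\alpha$ and $\alpha_0$, give

$$|\langle\mu^\Delta(\alpha)-\mu^\Delta(\alpha_0),Y\rangle|\le C\|\mu^\Delta(\alpha)-\mu^\Delta(\alpha_0)\|_2^{1/2}\le C|\delta\alpha|^{1/2}.$$

Thus $\langle d^\Delta(\delta\alpha),f\rangle\to\langle\mu^\Delta(\alpha_0),Y\rangle$, uniformly in $\Delta$ and in $|f|\le\omega_m$. The measures $d^\Delta(\delta\alpha)$ are therefore Cauchy in $\|\cdot\|_m$, and their limit satisfies (6.1) and (6.2). Q.E.D.

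**The main convergence theorem.**

**Theorem 6.2.** *Assume (A2.1)–(A2.3), (A5.1) and (A5.2). Then for every $m$, $\mu(\alpha)$ is differentiable at $\alpha_0$ in the norm $\|\cdot\|_m$, and*

$$\epsilon_m(\Delta)\equiv\|\mu^\Delta_\alpha(\alpha_0)-\mu_\alpha(\alpha_0)\|_m\to0\quad\text{as }\Delta\to0.$$

*The difference quotients $d^\Delta(\delta\alpha)$ also converge to $\mu_\alpha(\alpha_0)$ in this norm as $(\Delta,\delta\alpha)\to(0,0)$, with no relation required between $\Delta$ and $\delta\alpha$.*

**Proof.** For fixed $\delta\alpha$, (4.3) gives $d^\Delta(\delta\alpha)\to d^0(\delta\alpha)$ in $\|\cdot\|_m$. So by (6.1),

$$\limsup_{\Delta_1,\Delta_2\to0}\|\mu_\alpha^{\Delta_1}(\alpha_0)-\mu_\alpha^{\Delta_2}(\alpha_0)\|_m\le2\vartheta_m(\delta\alpha).$$

Since $\delta\alpha$ is arbitrary, $\mu^\Delta_\alpha(\alpha_0)$ converges to some signed measure $\nu$. Letting $\Delta\to0$ in (6.1) gives $\|d^0(\delta\alpha)-\nu\|_m\le\vartheta_m(\delta\alpha)$. Hence $\mu_\alpha(\alpha_0)$ exists and equals $\nu$. Finally,

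$$\|d^\Delta(\delta\alpha)-\nu\|_m\le\vartheta_m(\delta\alpha)+\epsilon_m(\Delta).$$

Q.E.D.

**Truncation in time.** Run (1.2) at $\alpha_0$, and put $\zeta_i=X_{i+1}-X_i-\Delta b(X_i)$. With the coefficients evaluated at $X_i$, define

$$s_i=b_\alpha'a^{-1}\zeta_i+\tfrac12\big[\zeta_i'a^{-1}a_\alpha a^{-1}\zeta_i/\Delta-\operatorname{tr}(a^{-1}a_\alpha)\big],\qquad Z_n=\sum_{i<n}s_i .$$

The variable $s_i$ is the $\alpha$-derivative of the logarithm of the one step density. In case (i), $Z_n$ is the weight used in [1].

Fix $\Delta$, and let $g$ have polynomial growth. The quotient $(P(\alpha)-P)g/\delta\alpha$ is polynomially bounded and tends pointwise to $\dot Pg(x)=E_xs_0g(X_1)$. In particular $Y=\dot Pu/\Delta$. By induction on $n$ and dominated convergence,

$$q_n(x)\equiv\frac d{d\alpha}P(\alpha)^nf(x)\Big|_{\alpha_0}=\sum_{i<n}P^i\dot PP^{n-1-i}f(x)=E_xZ_nf(X_n).$$

**Theorem 6.3.** *Under the conditions of Theorem 6.2, for $m,k\ge1$, $|f|\le\omega_m$ and $t=n\Delta$,*

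$$|\langle\mu^\Delta(\alpha_0),q_n\rangle-\langle\mu_\alpha(\alpha_0),f\rangle|\le\epsilon_m(\Delta)+C_{m,k}(1+t)^{-k}.$$

**Proof.** The solution of the Poisson equation for the cost $f-P^nf$ is $\Delta\sum_{j<n}(P^jf-\bar f)$. So (6.2) and invariance give

$$\langle\mu^\Delta_\alpha(\alpha_0),f-P^nf\rangle=\langle\mu^\Delta(\alpha_0),q_n\rangle. \tag{6.3}$$

The measure $\mu^\Delta_\alpha(\alpha_0)$ has total mass zero. Hence (4.5) and (6.1) give $|\langle\mu^\Delta_\alpha(\alpha_0),P^nf\rangle|\le C(1+t)^{-k}$. Q.E.D.

**Estimation from one path.** Let $t=n\Delta\ge1$ and $T=N\Delta$, and define

$$\hat Q=\frac1N\sum_{i=0}^{N-1}R_i,\qquad R_i=(Z_{i+n}-Z_i)f(X_{i+n}).$$

Put $\chi=1$ in case (i) and $\chi=1/\Delta$ in case (ii).

**Theorem 6.4.** *Under the conditions of Theorem 6.2, for $m,k\ge1$ and $|f|\le\omega_m$,*

$$E_x|\hat Q-\langle\mu_\alpha(\alpha_0),f\rangle|^2\le C_{m,k,x}\big[\epsilon_m(\Delta)^2+t^{-k}+\chi t^2/T\big].$$

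**Proof.** The $s_i$ are martingale differences, and $E_xs_i^4\le\Pi(x)\chi^2\Delta^2$ by (2.2). Burkholder's inequality gives $E_x(Z_{i+n}-Z_i)^4\le\Pi(x)\chi^2t^2$. Hence $E_xR_i^2\le\Pi(x)\chi t$ and $|q_n|\le\Pi\sqrt{\chi t}$.

The variables $R_i-q_n(X_i)$ are orthogonal when their indices differ by at least $n$. So their average has mean square at most $C\chi t\,n/N=C\chi t^2/T$.

Let $\tilde q=q_n-\langle\mu^\Delta(\alpha_0),q_n\rangle$. By (4.5) and (2.2),

$$|E_x\tilde q(X_i)\tilde q(X_j)|\le C\chi t(1+|i-j|\Delta)^{-2}.$$

So the average of the $\tilde q(X_i)$ has mean square at most $C\chi t/T$. Theorem 6.3 bounds the remaining term. Q.E.D.

## 7. Examples and Limitations

Let $\alpha_0>0$, and let $a(x)$ be any Borel $\mathcal S$-valued function for which (A2.2) holds. For $r\le2$ this is no restriction. Case (i) then covers the feedback $b=-\alpha x+b_0(x)$ with $b_0$ bounded and Borel; take $V=|x|^2/2$. It also covers the relay $b^i=-\alpha\operatorname{sign}x^i$; take $V=(R^2+|x|^2)^{1/2}$ with $R$ large.

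With the same drifts, case (ii) covers $a(x,\alpha)=a_0(x)+(\alpha-\alpha_0)a_1(x)$. Here $a_0$ is bounded, uniformly elliptic and uniformly continuous, and $a_1$ is bounded, symmetric and Borel. Condition (A2.2) holds for small $A_0$ by the perturbation theorem of [10, Chapter 7] and localization.

The rates in [2], [7] and [8] depend on regularity which we do not assume. The next result shows that no such rate holds in the setting of Theorem 6.2.

**Theorem 7.1.** *Let $\epsilon(\Delta)>0$ tend to zero as $\Delta\to0$. There is a scalar system satisfying (A2.1)–(A2.3), (A5.1) and both parts of (A5.2) for which $\limsup_{\Delta\to0}\epsilon_0(\Delta)/\epsilon(\Delta)=\infty$.*

**Proof.** Choose $\xi_k\ge16^k$ with $\xi_{k+1}\ge2\xi_k$ and $\epsilon(1/\xi_k)\le4^{-k}$. Put

$$1/a(x)=2+\sum_{k\ge1}2^{-k}\cos\xi_kx,\qquad b(x,\alpha)=-\alpha xa(x),$$

with $\alpha_0=1$ and $A_0=[1/2,2]$. The assumptions hold with $V=x^2/2$. The density of $\mu(\alpha)$ is proportional to $e^{-\alpha x^2}/a(x)$. So $\mu_\alpha(1)=(v-x^2)\mu(1)$, where $v=\langle\mu(1),x^2\rangle\le3/2$.

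Let $f_k=\phi(x)\cos\xi_kx$, where $0\le\phi\le1$ is smooth, nonzero and supported in $[2,3]$. In the product $\cos(\xi_kx)/a(x)$ the constant term is $2^{-k-1}$, and all other frequencies are at least $\xi_k/2$. Integration by parts gives

$$|\langle\mu_\alpha(1),f_k\rangle|\ge c2^{-k}-C/\xi_k$$

for some $c>0$.

Integration by parts against the one step density gives $|Pf_k|+|\dot Pf_k|\le C\omega_1/(\xi_k\sqrt\Delta)$. So (6.3) with $n=1$, together with (6.1) and (4.4), yields

$$|\langle\mu_\alpha^\Delta(1),f_k\rangle|\le C/(\xi_k\sqrt\Delta).$$

At $\Delta=1/\xi_k$ we obtain $\epsilon_0(\Delta)\ge c2^{-k}-C4^{-k}$, while $\epsilon(\Delta)\le4^{-k}$. Q.E.D.

Two cases are not treated here: degenerate noise, and a parameter entering a diffusion matrix which does not have vanishing mean oscillation. Also, in case (ii) the bound of Theorem 6.4 carries the factor $1/\Delta$, so it requires a longer simulation as the step is refined.
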